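\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Bn}{\mathbf{B}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\proofpart}[2]{\medskip\noindent\textbf{Part #1:} \textit{#2}\par\smallskip}

\title{A Necessary and Sufficient Condition for Convergence\\ in General Value Function Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can express many predictions by defining them in terms of one another. In a General Value Function Network, such predictions are the fixed point of a Bellman network operator. Iterating this operator is known to converge when the connections are acyclic, the cumulants are Lipschitz and the discounted transitions are contractions. Classical contraction principles give further sufficient conditions. In this work, we give a condition that is both necessary and sufficient. A network has a unique fixed point in every finite episodic environment if and only if, after a linear change of coordinates among predictions that share a policy, it is an acyclic arrangement of layers that are non-expansions in norms compatible with the policies. The cumulants may be arbitrary functions of the next predictions, plus a signal supplied by the environment. When these functions are continuous, the same condition characterizes convergence. The condition defines a radius, which gives the exact discounting threshold in continuing environments and the exact worst-case convergence rate for Lipschitz networks. For linear networks, the condition is an eigenvalue test when all predictions share a policy or when no two do. With two policies, it is undecidable.
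\end{abstract}

\section{Introduction}

Much of what an agent knows about its world can be phrased as predictions. A General Value Function (GVF) predicts the discounted sum of a signal, called the cumulant, under a policy \citep{sutton2011}. The language becomes richer when one prediction is the cumulant for another, as in TD networks \citep{sutton2004}. For example, an agent that can predict whether driving forward leads to a red wall can also predict what that answer would be after turning left.

Composition raises a basic difficulty. The predictions are now defined by a system of coupled equations, which may have many solutions or none. \citet[Theorem 1]{schlegel2021} addressed this difficulty for GVF Networks (GVFNs). They proved that iterating the Bellman network operator converges to a unique fixed point if the composition graph is acyclic, each cumulant is Lipschitz in the predictions it uses, and each discounted transition matrix has spectral norm below one. They also gave a cycle of two GVFs for which the iteration diverges.

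General fixed-point theory relaxes these assumptions in two ways. The fiber contraction theorem \citep{hirsch1970} allows acyclic connections that are only continuous. Perov's principle \citep{perov1964,toda2021} and block-maximum norms \citep{bertsekas1989} allow cycles with small gain. These tools can be combined, but they provide only sufficient conditions. When they fail, we do not know whether the network is at fault or the analysis is. The distinction matters for an agent that discovers its own questions, because it must choose them without knowing the environment.

We therefore ask: exactly which networks are well defined in every environment? Our main result, Theorem~\ref{thm_main}, answers this question for finite episodic environments. Such a network must consist of layers, connected acyclically, each of which is a non-expansion in a suitable norm. The layers need not be visible in the composition graph, since they can be made of linear combinations of GVFs. The new part of the theorem is necessity. From uniqueness of solutions alone, with no continuity or measurability assumption, we construct the layers and their norms. For every network without this structure, we construct a finite environment with two fixed points.

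We then derive the threshold for continuing environments, and recover the theorem of \citet{schlegel2021} under weaker assumptions. Finally, we identify the worst-case rate of convergence, and investigate when the condition can be checked.

\section{Problem Formulation}

We consider $n$ GVFs, divided into $m$ \emph{groups}. GVFs in the same group follow the same policy. The space of predictions $X=\RR^n$ is accordingly a direct sum $X_1\oplus\dots\oplus X_m$ of coordinate subspaces, and we write $v_{[k]}$ for the component of $v\in X$ in $X_k$.

Each transition carries a \emph{label} $o$ from a nonempty set $\mathcal{O}$. The label holds whatever the cumulants and continuations inspect, such as the action and the next observation. If $v$ is the vector of predictions on the next step, the target for GVF $j$ is
\[
F_o(v)_j = c^{(j)}(o,v)+\gamma^{(j)}(o)\,v_j ,
\]
where $c^{(j)}$ is its cumulant and $\gamma^{(j)}(o)\in[0,1]$ its continuation. A \emph{network} is the grouping together with the family $F=(F_o)_{o\in\mathcal{O}}$. We allow arbitrary maps $F_o:X\to X$.

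An \emph{environment} specifies a finite set of histories $\Hist$, which serve as Markov states, a finite set of actions, transition probabilities $\Pr(h'|h,a)$, labels $o(h,a,h')$, policies $\pi_1,\dots,\pi_m$, and a signal $r:\Hist\to X$. The transition probabilities sum to at most one, and the episode ends with the remaining probability. The Bellman network operator acts on $V:\Hist\to X$ by
\begin{equation}\label{eq_operator}
(\Bn V)(h)_{[k]} = r(h)_{[k]}+\sum_{a,h'}\pi_k(a|h)\Pr(h'|h,a)\,F_{o(h,a,h')}\big(V(h')\big)_{[k]} .
\end{equation}
The signal $r$ is the part of the cumulants supplied by the environment, and it is unrestricted. This freedom is also present in the theorem of \citet{schlegel2021}, whose assumptions are unaffected by adding a signal.

We distinguish three kinds of environments. An environment is \emph{continuing} if the episode never ends. It is \emph{episodic} if, for some $N$, every way of choosing actions from every history ends the episode within $N$ steps with positive probability. It is \emph{simple} if the actions are $1,\dots,m$, policy $\pi_k$ always takes action $k$, the label depends only on $h'$, and $\sum_{h'}\Pr(h'|h,a)$ equals the same constant $\theta<1$ for all $h,a$. Simple environments are episodic.

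\section{Layered GVF Networks}

In this section, we describe the structure that characterizes convergence. The operator averages all predictions in a group with the same probabilities, so linear changes of coordinates within a group commute with the averaging. Different groups can be averaged with unrelated probabilities. We therefore use subspaces and norms that keep the groups apart.

A subspace $U\subseteq X$ is \emph{split} if $u\in U$ implies $u_{[k]}\in U$ for all $k$. A norm on a split subspace is \emph{split} if $\|u\|=\max_k\|u_{[k]}\|$. With one group, all subspaces and norms are split. With $n$ groups, we get the coordinate subspaces and the weighted maximum norms.

Consider a decomposition $X=Y^1\oplus\dots\oplus Y^L$ into nonzero split subspaces, called \emph{layers}, with a split norm $\|\cdot\|_\ell$ on each $Y^\ell$. We write $v^\ell$ for the component of $v$ in $Y^\ell$. Because the layers are split, $(v^\ell)_{[k]}=(v_{[k]})^\ell$.

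\begin{assumption}[Acyclic Layers]\label{as_acyclic}
For all $o$ and $\ell$, the component $F_o(v)^\ell$ depends only on $v^1,\dots,v^\ell$.
\end{assumption}

\begin{assumption}[Bounded Gain within Layers]\label{as_gain}
For all $o$ and $\ell$, all $v\in X$ and all $u\in Y^\ell$,
\[
\|F_o(v+u)^\ell-F_o(v)^\ell\|_\ell\le\kappa\|u\|_\ell .
\]
\end{assumption}

We call layers and norms satisfying both assumptions a \emph{layering with modulus $\kappa$}. Notice that nothing restricts how a layer depends on earlier layers. The \emph{radius} of the network is
\[
\varrho(F)=\inf\{\kappa\ge0 : F\text{ has a layering with modulus }\kappa\},
\]
with $\varrho(F)=\infty$ if there is no layering. It satisfies $\varrho(cF)=c\varrho(F)$ for $c>0$.

An acyclic network has a layering with modulus $1$, with one GVF in each layer. A network whose matrix of coordinatewise Lipschitz constants has spectral radius below one, which is Perov's condition, has a single layer with a weighted maximum norm and modulus below one.

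\section{A Case Study with Two GVFs}\label{sec_case}

Two small cyclic networks illustrate why we need general norms and general layers.

First, let $F(v)=\gamma R_\varphi v$, where $R_\varphi$ rotates the plane by the angle $\varphi$. This is a value function with a complex discount, which can be used to predict periodicity \citep{deasis2018}. If the GVFs share a policy, the Euclidean norm gives a layering with modulus $\gamma$. If they have separate policies, that norm is not split, and Proposition~\ref{prop_linear} below gives $\varrho(F)=\gamma(|\cos\varphi|+|\sin\varphi|)$. For $\gamma=0.9$ and $\varphi=\pi/4$, the radius is $0.9$ in the first case and about $1.27$ in the second.

Second, let
\[
F(v)=\gamma v+\sqrt[3]{v_1-v_2}\;(1,1),\qquad 0<\gamma<1 .
\]
Each GVF depends on the other, and $F$ is not Lipschitz in any norm. However, the difference $v_1-v_2$ is simply multiplied by $\gamma$. With a shared policy, the lines spanned by $(1,-1)$ and $(1,1)$ form a layering with modulus $\gamma$. With separate policies, both GVFs must lie in one layer, so $\varrho(F)=\infty$.

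The results of the next section show that both networks converge in every environment when the policy is shared. With separate policies, each has two fixed points in some environment.

\section{The Bellman Network Operator under Cyclic Composition}

We first prove the characterization for episodic environments. We then discuss continuing environments and the rate of convergence.

\subsection{The Characterization}

\begin{theorem}\label{thm_main}
For any network $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ has a layering with modulus $1$.
\item[(b)] $\varrho(F)\le1$.
\item[(c)] In every episodic environment, $\Bn$ has exactly one fixed point.
\item[(d)] In every simple environment, $\Bn$ has at most one fixed point.
\end{enumerate}
If every $F_o$ is continuous, they are also equivalent to the following, and the limit is then the unique fixed point.
\begin{enumerate}
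\item[(e)] In every episodic environment, the sequence $V_{t+1}=\Bn V_t$ converges for every $V_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (c) implies (d). Part 1 proves sufficiency, using standard contraction arguments. Parts 2 and 3 produce either one layer or an environment with two fixed points. Part 4 assembles the layers, and Part 5 completes the equivalence with (e).

\proofpart{1}{(b) implies (c), and implies (e) when every $F_o$ is continuous.}

Fix an episodic environment. We first recall why there are weights $\omega(h)>0$ and $\beta<1$ with
\begin{equation}\label{eq_weights}
\sum_{h'}\Pr(h'|h,a)\,\omega(h')\le\beta\,\omega(h)\qquad\text{for all }h,a .
\end{equation}
Let $(\mathcal{T}f)(h)=\max_a\sum_{h'}\Pr(h'|h,a)f(h')$. Then $\mathcal{T}^N\mathbf{1}$ is the largest probability of surviving $N$ steps, so $\mathcal{T}^N\mathbf{1}\le q$ for some $q<1$. The function $\omega=\sum_{t=0}^{N-1}\mathcal{T}^t\mathbf{1}$ takes values in $[1,N]$. Subadditivity of $\mathcal{T}$ gives $\mathcal{T}\omega\le\omega-1+q\le\beta\omega$, with $\beta=1-(1-q)/N$.

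By (b), there is a layering whose modulus satisfies $\kappa\beta<1$. For $Z:\Hist\to Y^\ell$, define $\|Z\|_{\ell,\omega}=\max_h\|Z(h)\|_\ell/\omega(h)$. By Assumption~\ref{as_acyclic}, we can write $(\Bn V)^\ell=\Bn^\ell(V^{<\ell},V^\ell)$, where $V^{<\ell}$ collects the earlier layers. If $V$ and $V'$ agree on those layers, then for every $h$ and $k$, Assumption~\ref{as_gain} gives
\begin{align}
\big\|(\Bn V-\Bn V')(h)^\ell_{[k]}\big\|_\ell
&\le\sum_{a,h'}\pi_k(a|h)\Pr(h'|h,a)\,\kappa\,\big\|(V-V')(h')^\ell\big\|_\ell\nonumber\\
&\le\kappa\beta\,\omega(h)\,\big\|(V-V')^\ell\big\|_{\ell,\omega}.\label{eq_contract}
\end{align}
The norm is split, so maximizing over $k$ shows that $\Bn^\ell(V^{<\ell},\cdot)$ is a $\kappa\beta$-contraction. Banach's theorem, applied for $\ell=1,\dots,L$ in turn, gives exactly one fixed point $V_*$.

Now let every $F_o$ be continuous, and suppose inductively that $V_t^{<\ell}\to V_*^{<\ell}$. The errors $e_t=\|V_t^\ell-V_*^\ell\|_{\ell,\omega}$ satisfy
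\[
e_{t+1}\le\kappa\beta\,e_t+\delta_t,\qquad
\delta_t=\big\|\Bn^\ell(V_t^{<\ell},V_*^\ell)-\Bn^\ell(V_*^{<\ell},V_*^\ell)\big\|_{\ell,\omega}\to0 .
\]
Hence $e_t\le(\kappa\beta)^te_0+\sum_{i<t}(\kappa\beta)^{t-1-i}\delta_i\to0$, which completes the induction.

\proofpart{2}{A minimal invariant subspace has either a non-expansive norm or a finite set of increments that reproduces itself.}

Call a split subspace $U$ \emph{invariant} if $F_o(x+u)-F_o(x)\in U$ for all $o$, all $x\in X$ and all $u\in U$. The space $X$ is invariant. Fix a nonzero invariant $U$ of least dimension. A \emph{slope} is a pair $(u,w)\in U\times U$ such that
\[
w=\frac{F_o(x+su)-F_o(x)}{s}\qquad\text{for some }o\in\mathcal{O},\ x\in X,\ s>0 .
\]
If $(u,w)$ is a slope, so is $(cu,cw)$ for every real $c$. For $c>0$, replace $s$ by $s/c$. For $c=-1$, replace $x$ by $x+su$. The case $c=0$ is immediate.

For $D\subseteq U$, define
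\[
[D]=\big\{u\in U : u_{[k]}\in\operatorname{conv}\big(\{0\}\cup\{\pm d_{[k]}:d\in D\}\big)\text{ for every }k\big\}.
\]
We call sets of this form \emph{boxes}. A box is a product of symmetric convex sets, one for each group, and $[D]$ is the smallest box containing $D$. Every point of $[D]$ lies in $[D_0]$ for some finite $D_0\subseteq D$. In particular, an increasing union of boxes is a box.

We claim that at least one of the following holds.
\begin{enumerate}
\item[(I)] Some split norm on $U$ satisfies $\|F_o(x+u)-F_o(x)\|\le\|u\|$ for all $o$, $x\in X$ and $u\in U$.
\item[(II)] There are $\lambda\in(0,1)$ and slopes $(u_1,w_1),\dots,(u_p,w_p)$, with some $u_i\neq0$, such that every $u_i$ lies in $\lambda[\{w_1,\dots,w_p\}]$.
\end{enumerate}

Let $\Phi(K)=\{w:(u,w)\text{ is a slope for some }u\in K\}$. This map preserves inclusion, and $\Phi(cK)=c\Phi(K)$ for $c>0$. Take a basis $E$ of $U$ and let $K_0=[E]$, a compact neighborhood of zero in $U$. For $0<\lambda\le1$, define
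\[
K_0^\lambda=K_0,\qquad K_{t+1}^\lambda=\big[K_0\cup\lambda\Phi(K_t^\lambda)\big].
\]
These boxes increase with $t$. Moreover,
\begin{equation}\label{eq_scaling}
\lambda^tK_t^1\subseteq K_t^\lambda ,
\end{equation}
by induction, since $\lambda^{t+1}K^1_{t+1}=[\lambda^{t+1}K_0\cup\lambda\Phi(\lambda^tK_t^1)]$.

The union $S=\bigcup_tK_t^1$ is a box with $\Phi(S)\subseteq S$. Consider
\[
U_\infty=\{u\in U: cu\in S\text{ for all }c\in\RR\}.
\]
This is a subspace because $S$ is convex, and it is split because $S$ is a box. It is also invariant. Indeed, if $u\in U_\infty$ and $w=F_o(x+u)-F_o(x)$, then $(cu,cw)$ is a slope with $cu\in S$, so $cw\in S$ for all $c$. By minimality, $U_\infty$ is $\{0\}$ or $U$.

\textbf{Case 1:} $U_\infty=\{0\}$. Then $S$ is bounded. Otherwise, there are $y_i\in S$ with Euclidean length $|y_i|\to\infty$ and $y_i/|y_i|\to y\ne0$. For any $c$ and large $i$, we have $2cy_i/|y_i|\in S$ and $2c(y-y_i/|y_i|)\in K_0\subseteq S$. Their midpoint $cy$ lies in $S$, so $y\in U_\infty$, a contradiction.

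Therefore $\|u\|=\inf\{c>0:u/c\in S\}$ is a norm on $U$, and it is split because $S$ is a box. If $w=F_o(x+u)-F_o(x)$ and $c>\|u\|$, then $u/c\in S$, and so $w/c\in\Phi(S)\subseteq S$. This proves (I).

\textbf{Case 2:} $U_\infty=U$. Then $4E\subseteq K_\tau^1$ for some $\tau\ge1$. Set $\lambda=2^{-1/\tau}$, so that $2E\subseteq K_\tau^\lambda$ by \eqref{eq_scaling}.

For any finite $D\subseteq K_t^\lambda$, there are finitely many slopes $(u_i,w_i)$ such that both $D$ and all the $u_i$ lie in $[K_0\cup\{\lambda w_i\}_i]$. For $t=0$ no slopes are needed. For $t>0$, finitely many slopes with $u_i\in K_{t-1}^\lambda$ suffice to cover $D$, and we add the slopes that the inductive hypothesis provides for these $u_i$.

Apply this observation to $D=2E$, and let $C=\lambda[\{w_i\}_i]$. Then $2K_0$ and all the $u_i$ lie in $[K_0\cup C]$. Fix a group $k$ and a linear functional on $X_k$. Let $a,b\ge0$ be its maxima over the $k$th factors of $K_0$ and $C$. The inclusion gives $2a\le\max(a,b)$, and so $a\le b$. The factors are compact and convex, so separation gives $K_0\subseteq C$. Thus every $u_i$ lies in $[K_0\cup C]=C$. Since $C\neq\{0\}$, some $w_i$ is nonzero, and then so is $u_i$. This proves (II).

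\proofpart{3}{If (II) holds, some simple environment has two fixed points.}

Let slope $i$ be realized by $o_i,x_i,s_i$. The scales $s_i$ differ, so we first cut the increments into pieces of nearly equal scale. Choose $\theta\in(\lambda,1)$. For $s>0$, let $N_i=\lceil s_i/s\rceil$ and $\eta_i=s_i/(sN_i)$. We fix $s$ small enough that $\lambda/\theta\le\eta_i\le1$ for all $i$, and set $d_i=s_iu_i/N_i=s\eta_iu_i$.

The histories are the triples $(i,j,\pm)$ with $1\le i\le p$ and $0\le j<N_i$. Transitions into $h=(i,j,\pm)$ carry the label $o(h)=o_i$. Define two value functions by
\[
V(i,j,+)=V'(i,j,-)=x_i+jd_i,\qquad
V'(i,j,+)=V(i,j,-)=x_i+(j+1)d_i .
\]
They are distinct, because some $d_i\ne0$. Let $\Delta(h)=F_{o(h)}(V'(h))-F_{o(h)}(V(h))$, and let $D=[\Delta(\Hist)]$. The increments telescope:
\[
\frac1{N_i}\sum_{j=0}^{N_i-1}\Delta(i,j,+)=\frac{F_{o_i}(x_i+s_iu_i)-F_{o_i}(x_i)}{N_i}=s\eta_iw_i .
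\]
So $s\eta_iw_i\in D$, and $\lambda\le\theta\eta_i$ gives $s\lambda w_i\in\theta D$ for all $i$. By (II), each $su_i$ lies in the box $\theta D$, and hence so does $\pm d_i$. Therefore $V'(h)-V(h)\in\theta D$ for every $h$.

The set $\Delta(\Hist)$ is symmetric. Consequently, for every $h$ and $k$, there is a probability vector $p_k(h,\cdot)$ with
\begin{equation}\label{eq_reproduce}
\big(V'(h)-V(h)\big)_{[k]}=\theta\sum_{h'}p_k(h,h')\,\Delta(h')_{[k]} .
\end{equation}
Take the simple environment with $\Pr(h'|h,k)=\theta p_k(h,h')$, and choose the signal $r$ so that $\Bn V=V$. Equation \eqref{eq_reproduce} states that $\Bn V'-\Bn V=V'-V$. Hence $\Bn V'=V'$ as well.

\proofpart{4}{(d) implies (a).}

We use induction on $\dim X$, keeping $m$ fixed and allowing groups of dimension zero. By (d) and Parts 2 and 3, there is a nonzero invariant $U$ with a norm satisfying (I). If $U=X$, this is a layering with one layer. This includes the base case $\dim X=1$.

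Otherwise, choose a complement of $U\cap X_k$ in each $X_k$, and let $Y$ be their sum. Then $Y$ is split and $X=Y\oplus U$. Let $\Pi$ be the projection onto $Y$ along $U$, and define a network on $Y$ by $G_o(y)=\Pi F_o(y)$. Invariance of $U$ gives
\begin{equation}\label{eq_quotient}
\Pi F_o(v)=G_o(\Pi v)\qquad\text{for all }v\in X .
\end{equation}

We show that $G$ satisfies (d). Let $W$ be a fixed point for $G$ in a simple environment, and let $\Bn$ be the operator for $F$ in that same environment. The projection $\Pi$ commutes with taking group components, so \eqref{eq_quotient} shows that $Z\mapsto\Bn(W+Z)-W$ maps functions $Z:\Hist\to U$ to functions of the same kind. By (I) and the calculation in \eqref{eq_contract}, this map is a $\theta$-contraction in $\max_h\|Z(h)\|$. Its fixed point gives a fixed point $W+Z$ of $\Bn$ with projection $W$. Two fixed points for $G$ would thus give two for $F$, contradicting (d).

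By induction, $G$ has a layering $Y^1,\dots,Y^{L-1}$ with modulus $1$. Append $Y^L=U$. Both assumptions hold for $\ell<L$ by \eqref{eq_quotient}. For $\ell=L$, Assumption~\ref{as_acyclic} is vacuous and Assumption~\ref{as_gain} is (I).

\proofpart{5}{(e) implies (d).}

Suppose that a simple environment has fixed points $V\ne V'$. Form the environment on $\Hist\times\{0,1\}$ that behaves in the same way and flips the extra bit on every transition. It is episodic, and its operator exchanges $(V,V')$ and $(V',V)$. This orbit does not converge.
\end{proof}

\subsection{Continuing Environments and the Rate of Convergence}

The same radius governs environments that never terminate.

\begin{corollary}\label{cor_continuing}
If $\varrho(F)<1$, then $\Bn$ has exactly one fixed point in every environment, and the iteration converges to it when every $F_o$ is continuous. If $\varrho(F)>1$, some continuing environment has two fixed points and an orbit of period two.
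\end{corollary}
\begin{proof}
Every environment satisfies \eqref{eq_weights} with $\omega=1$ and $\beta=1$, so Part 1 gives the first claim. For the second, Theorem~\ref{thm_main} gives a simple environment with fixed points $V\ne V'$. Send the missing probability $1-\theta$ to a new absorbing history $\bot$, entered with any fixed label $o$. Subtract $(1-\theta)F_o(0)$ from the old signal, and set $r(\bot)=-F_o(0)$. Extended by zero at $\bot$, both $V$ and $V'$ remain fixed points. Now add a flipping bit as in Part 5.
\end{proof}

Thus $1/\varrho(F)$ is the critical value of a discount $\gamma$ applied to the whole target $\gamma F$. At radius exactly one, either behavior is possible in continuing environments. For the scalar network $F(v)=v$ with $r=0$, every constant function is a fixed point. For $F(v)=\tanh v$, the operator has bounded range and strictly decreases distances, so the iteration always converges.

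Theorem~\ref{thm_main} also contains the theorem of \citet{schlegel2021}, including cumulants that depend on entire value vectors. We write $\spr$ for the spectral radius, which is at most the spectral norm.

\begin{corollary}\label{cor_source}
Let $(\Bn V)^{(j)}=\mathbf{C}^{(j)}_V+\mathbf{P}^{(j)}V^{(j)}$ for value vectors $V^{(1)},\dots,V^{(n)}\in\RR^{|\Hist|}$. Suppose that the composition graph is acyclic, each $\mathbf{C}^{(j)}_V$ is continuous in the value vectors it uses, and $\spr(\mathbf{P}^{(j)})<1$ for all $j$. Then $\Bn$ has a unique fixed point, and the iteration converges to it.
\end{corollary}
\begin{proof}
Choose $\beta<1$ larger than all these spectral radii, and for each $j$ a norm in which $\|\mathbf{P}^{(j)}\|\le\beta$. Regard $\Bn/\beta$ as a network with $n|\Hist|$ predictions and one group. The value vectors, each placed after those it uses, form a layering with modulus $1$. In the environment with one history, no signal and survival probability $\beta$, its operator is $\Bn$.
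\end{proof}

For Lipschitz networks, the radius is also the exact worst-case rate. The proof is in Appendix~\ref{app_rate}.

\begin{theorem}\label{thm_rate}
Suppose that the maps $F_o$ have a common Lipschitz constant. For every $\kappa>\varrho(F)$, there is a constant $C$, depending only on the network and $\kappa$, such that in every environment
\begin{equation}\label{eq_rate}
\|\Bn^tV-\Bn^tV'\|_\infty\le C\kappa^t\|V-V'\|_\infty\qquad\text{for all }V,V',t .
\end{equation}
For every $0<\kappa<\varrho(F)$, there is a continuing environment in which \eqref{eq_rate} fails for every $C$, even with $V'$ held at a fixed point.
\end{theorem}

In particular, such a network satisfies \eqref{eq_rate} with a common $\kappa<1$ in all continuing environments if and only if $\varrho(F)<1$.

\section{Checking the Condition}

In this section, we make the condition explicit for several kinds of networks, and then show that no algorithm checks it in general.

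\subsection{Separate Policies and Action Values}

Draw an edge from $j$ to $i$ if some $F_o(v)_j$ depends on $v_i$. When each GVF has its own policy, the layers can be read from this graph.

\begin{corollary}\label{cor_separate}
Let $m=n$. Then $\varrho(F)\le1$ if and only if every strongly connected component $I$ has weights $b_i>0$ such that
\[
|F_o(v+u)_j-F_o(v)_j|\le b_j\max_{i\in I}\frac{|u_i|}{b_i}
\]
for all $j\in I$, all $o$ and $v$, and all $u$ supported on $I$.
\end{corollary}
\begin{proof}
Given such weights, the components, each placed after those it uses, form a layering with modulus $1$. Conversely, Theorem~\ref{thm_main} gives a layering with modulus $1$, whose layers are sets of coordinates with weighted maximum norms. Assumption~\ref{as_acyclic} places each component inside one layer, and we restrict that layer's weights to it.
\end{proof}

So far, the policies have been chosen with the environment. Prescribed policies can be treated through action values. Fix an action set $\mathcal{A}$ and maps $g_o:(\RR^n)^{\mathcal{A}}\to\RR^n$, and consider
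\begin{equation}\label{eq_action}
Q(h,a)=r(h,a)+\sum_{h'}\Pr(h'|h,a)\,g_{o(h,a,h')}\big(Q(h',\cdot)\big).
\end{equation}
The map $g_o$ can apply policies that depend on the label, or on the predictions themselves, before forming the targets. Equation \eqref{eq_action} is the fixed-point equation for the network with one group per action, $F_o(q)_{[a]}=g_o(q)$, and $\pi_a$ always taking action $a$. All simple environments have this form. By Theorem~\ref{thm_main}, \eqref{eq_action} has a unique solution in every episodic environment if and only if $\varrho(F)\le1$.

For a single value function, \citet{littman1996} showed that a non-expansive $g$ suffices, and \citet{asadi2017} found two fixed points for the Boltzmann softmax. We obtain a general converse.

\begin{corollary}
Let $g:\RR^{\mathcal{A}}\to\RR$ be any function. If $Q(h,a)=r(h,a)+\gamma\sum_{h'}\Pr(h'|h,a)g(Q(h',\cdot))$ has at most one solution for every finite Markov decision process and every $\gamma\in[0,1)$, then $g$ is a non-expansion in the maximum norm.
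\end{corollary}
\begin{proof}
The hypothesis is (d). If $g$ is not constant, the coordinates on which it depends form a strongly connected component. Apply Corollary~\ref{cor_separate} to the index $j$ of smallest weight in that component.
\end{proof}

\subsection{Linear Networks}

A \emph{linear network} has one label and $F(v)=Av$. It models constant continuations, on the diagonal of $A$, and cumulants that are fixed linear combinations of the other predictions. Let $A_{kl}$ be the block of $A$ from $X_l$ to $X_k$. For a path of groups $p=(k_0,\dots,k_t)$, write $|p|=t$ and $A_p=A_{k_0k_1}\cdots A_{k_{t-1}k_t}$, which is the identity on $X_{k_0}$ if $t=0$.

\begin{proposition}[Radius of a Linear Network]\label{prop_linear}
The series $\Psi(z)=\sum_pz^{|p|}\|A_p\|_2$ has radius of convergence $1/\varrho(F)$. In particular, $\varrho(F)=\spr(A)$ if $m=1$, and $\varrho(F)=\spr\big((|A_{ij}|)_{ij}\big)$ if $m=n$.
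\end{proposition}

For two GVFs with continuation $\gamma$, each using the other with weight $w$, the radius is $\gamma+|w|$. The divergent cycle of \citet{schlegel2021} has $\gamma=0.95$ and $w=1$. Between the two extreme groupings, the problem is much harder.

\begin{theorem}\label{thm_undecidable}
No algorithm decides, given a linear network with $41$ GVFs, two groups and a rational matrix $A$, whether the iteration converges in every episodic environment. This holds even if the diagonal entries of $A$ lie in $[0,1/4]$.
\end{theorem}

Both proofs are in Appendix~\ref{app_linear}.

\section{Connections to Other Fixed-Point Approaches}

The sufficiency in Theorem~\ref{thm_main} combines known ideas: fiber contraction \citep{hirsch1970}, block-maximum norms \citep{bertsekas1989}, and the weighted norm for episodic problems \citep{bertsekas1996}. Corollary~\ref{cor_source} also follows directly from fiber contraction. Our contribution is that this combination, in suitable coordinates, accounts for every network that is well defined in all episodic environments.

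The closest converse results concern the joint spectral radius of a bounded set of matrices. \citet{rota1960} characterized it by norms, and \citet{berger1992} by finite products. If there is one group and the $F_o$ are a bounded set of linear maps, $\varrho(F)$ is that radius, and Theorem~\ref{thm_main} is essentially known. The use of a minimal invariant subspace in Part 2 is adapted from this theory \citep{barabanov1988,elsner1995}. Turning a polytope inclusion into a stochastic matrix, as in Part 3, goes back to \citet{dmitriev1946}. The entrywise absolute value in Proposition~\ref{prop_linear} also appears in the criterion of \citet{chazan1969} for asynchronous linear iterations.

More recently, \citet{deidda2025} and \citet{lins2025} extended the joint spectral radius and the Berger--Wang formula to classes of nonlinear maps on cones, under order and homogeneity conditions. Those results concern the growth of trajectories. We instead study differences between solutions, for arbitrary maps and several policies. The converse of Banach's theorem due to \citet{bessaga1959} does apply to arbitrary maps, but it produces an abstract metric for a single map. Here we obtain linear coordinates and norms, and the same ones serve all environments.

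The growth rate in Proposition~\ref{prop_linear} is a path version of the $1$-radius of a set of matrices, and our proof follows its description by invariant convex bodies \citep{protasov1997}. Theorem~\ref{thm_undecidable} adapts the rank-one reset that \citet{blondel2000} used for the joint spectral radius. It is also close to the work of \citet{protasov2010}, who related the $1$-radius to common invariant cones and showed that their existence is undecidable.

\section{Discussion and Conclusions}

In this work, we determined which GVF networks have unique answers in every finite episodic environment and, for continuous cumulants, which converge. Cycles are permitted exactly when they can be removed by a change of coordinates or contained in non-expansive layers. Sharing a policy enlarges the available coordinates and norms, and so can make a cycle safe.

The characterization has limits. Necessity uses the freedom in the signal $r$. For example, the scalar network $F(v)=2\min\{1,\max\{0,v-10\}\}$ has radius $2$, but converges in two steps whenever $r=0$. In continuing environments, we have not classified the networks of radius exactly one. Finally, like the theorem they extend, our results concern the exact tabular operator. They make no claim about sampled updates or the projected operator of a recurrent architecture.

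\appendix

\section{Remaining Proofs}

\subsection{The Rate of Convergence}\label{app_rate}

\begin{proof}[Proof of Theorem~\ref{thm_rate}]
Let $\kappa>\varrho(F)$, and take a layering with modulus $\kappa'<\kappa$. By the Lipschitz assumption, there is $K$ such that, for all $o$ and all $u,v\in X$,
\[
\|F_o(v+u)^\ell-F_o(v)^\ell\|_\ell\le\kappa'\|u^\ell\|_\ell+K\sum_{i<\ell}\|u^i\|_i .
\]
For $0<\epsilon\le1$, the norm $\|u\|=\max_\ell\epsilon^\ell\|u^\ell\|_\ell$ is split, and in it each $F_o$ has Lipschitz constant at most $\kappa'+KL\epsilon$. Choose $\epsilon$ to make this at most $\kappa$. The calculation in \eqref{eq_contract}, with $\omega=1$ and $\beta=1$, shows that $\Bn$ is $\kappa$-Lipschitz in $\max_h\|V(h)\|$. Equivalence of norms on $X$ gives \eqref{eq_rate}.

Now let $0<\kappa<\varrho(F)$. Define a network $J$ whose labels are the pairs $(o,x)$ for which $F_o$ is differentiable at $x$, with $J_{(o,x)}(u)=DF_o(x)u$. For fixed $o$ and $u$, the theorems of Rademacher and Fubini give
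\[
F_o(x+u)-F_o(x)=\int_0^1DF_o(x+su)\,u\,ds\qquad\text{for almost every }x .
\]
Take a layering of $J$ with modulus $\kappa'$. The $\ell$th layer of the integrand is zero if $u$ lies in the sum of the later layers, and has norm at most $\kappa'\|u\|_\ell$ if $u\in Y^\ell$. The same holds for the left side, for almost every $x$ and then, by continuity, for every $x$. Thus this is also a layering of $F$, and $\varrho(J)\ge\varrho(F)>\kappa$.

By Theorem~\ref{thm_main}, the network $J/\kappa$ has two fixed points in a simple environment, with transitions $\theta p_k(h,h')$ and labels $(o(h'),x(h'))$. Their difference $Z\ne0$ satisfies $Z=(\theta/\kappa)MZ$, where
\[
(MZ)(h)_{[k]}=\sum_{h'}p_k(h,h')\big(DF_{o(h')}(x(h'))\,Z(h')\big)_{[k]} .
\]
So $M$ has the eigenvalue $\kappa/\theta>\kappa$.

Consider the continuing environment for $F$ with the same policies, transitions $p_k$ and labels $o(h')$. Choose $r$ so that $V_*(h)=x(h)$ is a fixed point. Then $\Bn$ is differentiable at $V_*$ with derivative $M$, and $\Bn^t$ has derivative $M^t$ there. Inequality \eqref{eq_rate} with $V'=V_*$ would imply $\|M^t\|_\infty\le C\kappa^t$ for all $t$, which is impossible.
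\end{proof}

\subsection{Linear Networks}\label{app_linear}

\begin{proof}[Proof of Proposition~\ref{prop_linear}]
Given a split norm on $X$, let $\nu_k$ be the dual of its restriction to $X_k$. The unit ball is a product, so for $\xi\in X_k$,
\[
\max_{\|u\|\le1}\xi^\top(Au)_{[k]}=\sum_l\nu_l(A_{kl}^\top\xi).
\]
Therefore $A$ is $\kappa$-Lipschitz in this norm if and only if
\begin{equation}\label{eq_dual}
\sum_l\nu_l(A_{kl}^\top\xi)\le\kappa\,\nu_k(\xi)\qquad\text{for all }k\text{ and }\xi\in X_k .
\end{equation}
If $z>0$ and $\Psi(z)<\infty$, define norms $\nu_k(\xi)=\sum_{p:k_0=k}z^{|p|}|A_p^\top\xi|$. They satisfy $\nu_k(\xi)=|\xi|+z\sum_l\nu_l(A_{kl}^\top\xi)$. Hence \eqref{eq_dual} holds with $\kappa=1/z$, and $\varrho(F)\le1/z$.

Conversely, if $\kappa>\varrho(F)$, the first paragraph of Appendix~\ref{app_rate} gives norms satisfying \eqref{eq_dual}. Iterating it yields $\sum_{|p|=t,\,k_0=k}\nu_{k_t}(A_p^\top\xi)\le\kappa^t\nu_k(\xi)$. Summing over $k$ and over a basis of $X_k$ gives $\sum_{|p|=t}\|A_p\|_2=O(\kappa^t)$. So $\Psi(z)<\infty$ for $0<z<1/\kappa$.

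The coefficient of $z^t$ is $\|A^t\|_2$ if $m=1$, and the sum of the entries of the $t$th power of $(|A_{ij}|)_{ij}$ if $m=n$. Gelfand's formula gives the two special cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_undecidable}]
For a word $w=i_1\dots i_t$, a matrix with subscript $w$ denotes the corresponding product, as in $P_w=P_{i_1}\cdots P_{i_t}$. We use the undecidability of the following problem \citep[Theorem 6]{rote2024}, a sharpening of a result of \citet{hirvensalo2007}. Given rational row-stochastic $20\times20$ matrices $P_1,P_2$ and standard basis vectors $\alpha,e$, decide whether $\alpha^\top P_we>1/20$ for some $w\in\{1,2\}^*$.

Set $b=\mathbf{1}/20-e$, $T_1=P_1/4$, $T_2=P_2/4$ and $f(w)=\alpha^\top T_wb$. The problem asks whether $f$ takes a negative value. The sum
\[
s=\sum_{w\in\{1,2\}^*}f(w)=\alpha^\top(I-T_1-T_2)^{-1}b
\]
converges absolutely and is a computable rational. If $s\le0$, then $f$ takes a negative value unless it is identically zero, which is decided by computing the span of the vectors $T_wb$. So assume $s>0$, and define
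\[
A=\left[\begin{array}{c|cc}
T_1&I&0\\ \hline
T_2&0&b\\
\alpha^\top/s&0&0
\end{array}\right],
\]
with the first $20$ coordinates in group 1 and the other $21$ in group 2. Its diagonal entries lie in $[0,1/4]$.

Because $A_{22}^2=0$, a path with nonzero product never has three consecutive entries equal to $2$. There are thus finitely many such paths that avoid group 1, and finitely many choices for the parts before the first and after the last visit to group 1. Hence $\Psi(z)$ is finite if and only if the sum over paths from $1$ to $1$ is finite. Those with nonzero product are concatenations of the loops $(1,1)$, $(1,2,1)$ and $(1,2,2,1)$. These loops have lengths $1,2,3$ and products $T_1$, $T_2$ and $T_3=b\alpha^\top/s$. Writing $\sigma(v)$ for the sum of the letters of $v$, we need to determine when
\[
\sum_{v\in\{1,2,3\}^*}z^{\sigma(v)}\|T_v\|_2<\infty .
\]

Let $0<z\le1$. The words without the letter $3$ contribute a finite amount. Every other word is uniquely $v=w_03w_13\cdots3w_j$, with $j\ge1$ and $w_i\in\{1,2\}^*$. Since $T_3$ has rank one,
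\[
\|T_v\|_2=\frac{|T_{w_0}b|\;|T_{w_j}^\top\alpha|}{s}\prod_{i=1}^{j-1}\frac{|f(w_i)|}{s}.
\]
The sums over $w_0$ and $w_j$ are positive and finite. Summing over the remaining $w_i$ and over $j$ gives a geometric series with ratio
\[
q(z)=\frac{z^3}{s}\sum_{w\in\{1,2\}^*}z^{\sigma(w)}|f(w)| .
\]
So $\Psi(z)<\infty$ if and only if $q(z)<1$. The function $q$ is continuous and strictly increasing on $(0,1]$. By Proposition~\ref{prop_linear}, $\varrho(F)\le1$ if and only if $q(1)\le1$. Finally, $q(1)=\sum_w|f(w)|/\sum_wf(w)$, which is at most one exactly when $f$ takes no negative value. Theorem~\ref{thm_main} completes the reduction.
\end{proof}

\end{document}
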